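\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decentralized Bayesian Inference under Node Failures via Hermite Legacies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ nodes holds a $\mu$-strongly convex, $L$-smooth function $f_i$ on $\R^d$, and $k$ of the nodes leave permanently. We determine how many bits they must leave behind for the survivors to recover the posterior $\pi\propto e^{-\sum_i f_i}$, when local computation is unrestricted. Let $\rho=k(L-\mu)/(n\mu)\le1$, and give the survivors the exact mode and the departed gradients at the mode. With $\binom{d+p}{p}\le 2^d$ further bits, written by a sender who knows all the functions, the minimax Kullback--Leibler error is $\Theta(\rho^2d/p^2)$ and the minimax squared Wasserstein error is $\Theta(\rho^2d/(n\mu p^3))$. Accuracy $1/4$ in total variation therefore costs no further bits when $\rho\sqrt d$ is small, and $d^{\Theta(\rho\sqrt d)}$ bits when it is large. The lower bounds hold for all interactive protocols. For bounded $L/\mu$ and polynomially bounded problem parameters, a decentralized protocol in which each node knows only its own function attains the Kullback--Leibler rate. As a consequence, learning a strongly log-concave, log-smooth density with a fixed condition number $\kappa\ge2$ to total variation $1/4$ takes $d^{\Theta(\sqrt d)}$ samples, which is subexponential in the dimension.
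\end{abstract}

\section*{Introduction}

Suppose that $n$ agents in a network want to sample from
\begin{equation}\label{eq:problem}
\pi(dx)\;\propto\;e^{-F(x)}\,dx,\qquad F=\sum_{i=1}^n f_i,\qquad x\in\R^d .
\end{equation}
Here $f_i$, a negative log-likelihood plus a share of the prior, is known only to node $i$. It is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. During the computation, $k$ nodes leave and never return.

Kuruzov and Murzina \cite{km} studied such departures when the goal is the mode $\xs=\argmin F$. A leaving node hands a neighbor a \emph{legacy}, a quadratic built from an anchor point and the gradient there. Under the condition
\[
\rho:=\frac{k(\kappa-1)}{n}\le1,
\]
the resulting bias is $O(\rho)$ times the anchor error, so it decays geometrically with the departure time. They leave open how much a longer message can reduce the bias. We answer this question for the distribution \eqref{eq:problem}.

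\textbf{The inheritance problem.}
The mode depends on $f_i$ only through the vector $\nabla f_i(\xs)$. The posterior depends on $f_i$ throughout a region of radius about $\sqrt{d/(n\mu)}$, and this region does not shrink as the network iterates. Tabulating a smooth function on such a region takes exponentially many bits. The question is how much of that table the survivors need.

Distributed Bayesian methods replace local likelihoods by samples \cite{scott,neiswanger}, by Gaussian factors \cite{vehtari}, by second- or third-order Taylor expansions \cite{montagnani}, or, for generalized linear models, by polynomials \cite{huggins}. For optimization, Arjevani and Shamir \cite{as} proved an $\Omega(d^2)$ bit lower bound for one-round protocols. We know of no earlier matching bounds relating summary size to posterior error for general smooth, strongly convex losses in high dimension.

The question is also one of metric entropy, which links it to density estimation. Known sample bounds for learning log-concave densities are at least exponential in $d$ at constant accuracy \cite{dks,kdr}, while learning convex bodies is known to need $2^{\Omega(\sqrt d)}$ samples \cite{gr}. Hermite truncation gives $d^{O(\sqrt d)}$ bounds for convex sets under a Gaussian \cite{kos} and for Gaussians truncated to a convex set of constant mass \cite{ktz}. Those arguments need a Gaussian reference measure comparable to the target, whereas \eqref{eq:problem} can be almost singular to every Gaussian. Bizeul and Klartag \cite{bk} bound the entropy of Lipschitz functions under a fixed log-concave measure. Here the measure itself moves with the unknown function.

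\textbf{Our approach: a map as the anchor.}
Let $T$ be the optimal transport map from the standard Gaussian to $\pi$. The legacy still consists of an anchor and the gradient at the anchor. The anchor is now $T$, the gradient is $\nabla f_i\circ T$, and both are cut off at Hermite degree $p$. Two facts make this accurate.
\emph{(i)} By Caffarelli's theorem \cite{caffarelli}, $\nabla f_i\circ T$ is Lipschitz, so truncation saves a factor $p$ in squared error.
\emph{(ii)} Relative entropy is strongly convex in $T$ for the Gaussian \emph{Sobolev} norm. The posterior is therefore insensitive to high-degree errors in the gradient, which saves a second factor $p$. For constant $\rho$, this second factor lowers the degree needed for total variation accuracy from $d$ to $\sqrt d$.

Several ingredients are known. Convexity of entropy in the transport map is classical \cite{ags}. The log-determinant remainder behind (ii) appears in \cite{cordero,kolesnikov}, and the translation argument in Lemma~\ref{lem:reg} comes from \cite{kolesnikov}. Inference by optimization over transport maps, including polynomial and distributed versions, is developed in \cite{moselhy,mesa,jcp}.

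\begin{table}[t]
\caption{Posterior error for $\rho\le1$ and $1\le p\le d$. Here $N_p=\binom{d+p}{p}$, $t$ counts the iterations before the first departure, and $R^2=n\mu\,\E_\pi|x|^2$.}
\label{tab:compare}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Method & Size & KL error & Result\\
\hline
quadratic, exact anchor & $O(d)$ numbers & $O(\rho^2d)$ & Thm.~\ref{thm:upper}\\
Hermite, exact anchor & $d^{O(p)}$ more bits & $O(\rho^2d/p^2)$ & Thm.~\ref{thm:upper}\\
any protocol & $N_p$ more bits & $\Omega(\rho^2d/p^2)$ & Thm.~\ref{thm:lower}\\
Algorithm~\ref{alg} & $dN_p$ integers/message & $O\big(\rho^2(e^{-t/\kappa}R^2+\kappa^2d/p^2)\big)$ & Thm.~\ref{thm:net}\\
\hline
\end{tabular}
\end{table}

\textbf{Our Contribution.}
Theorem~\ref{thm:main} gives the minimax error up to absolute constants, for $\rho\le1$ and every budget up to $2^d$ bits (Table~\ref{tab:compare}). Its upper bound lets the sender know the posterior. Theorem~\ref{thm:net} removes that knowledge at the cost of a factor $\kappa^2$ in the Kullback--Leibler error. Corollary~\ref{cor:learn} gives, to our knowledge, the first subexponential sample bound for learning well-conditioned log-concave densities in total variation, and shows that it is tight for fixed $\kappa\ge2$ and fixed accuracy. All the results count bits or samples. We make no claim about running time.

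\section{Problem Statement and Assumptions}

We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\R^d$. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants.

For maps $S:\R^d\to\R^d$, the norm $\norm{S}$ and the inner product are those of $L^2(\gamma)$, and $\norm{\nabla S}^2=\E_\gamma|\nabla S|_{\mathrm{HS}}^2$. Let $P_j$ be the projection onto the Hermite polynomials of degree $j$, and let $\Pi_p=P_0+\dots+P_p$. On scalar functions $\Pi_p$ has rank $N_p=\binom{d+p}{p}$, and $(d/p)^p\le N_p\le(d+1)^p$. Define the mutually dual norms
\[
\norm{S}_{\pm1}^2=\sum_{j\ge0}(1+j)^{\pm1}\norm{P_jS}^2 .
\]
Since $\norm{\nabla S}^2=\sum_j j\norm{P_jS}^2$, we have $\norm{S}_1^2=\norm S^2+\norm{\nabla S}^2$ and, for $p\ge1$,
\begin{equation}\label{eq:tail}
\norm{S-\Pi_pS}\le\frac{\norm{\nabla S}}{\sqrt p},\qquad
\norm{S-\Pi_pS}_{-1}\le\frac{\norm{\nabla S}}{p}.
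\end{equation}
An $a$-Lipschitz map has $\norm{\nabla S}\le a\sqrt d$.

For densities $\pi,\pi'$ put
\[
J=\KL(\pi\|\pi')+\KL(\pi'\|\pi),\qquad B=-\log\!\int\!\sqrt{\pi\pi'},\qquad \Hel^2=1-e^{-B}.
\]
The Hellinger distance $\Hel$ is a metric, $\Hel^2\le\TV\le\sqrt J/2$, and $\Hel^2\le J$. We write $W_2$ for the quadratic Wasserstein distance.

\begin{assumption}[Curvature]\label{as:fun}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$, and $d\ge16$. A set $D$ of $k$ nodes leaves, where $1\le k<n$.
\end{assumption}
We rescale $x$ so that $n\mu=1$. This multiplies $W_2$ by $\sqrt{n\mu}$ and does not change the other losses. With $\omega:=L-\mu$ we then have $\rho=k\omega$ and $\kappa-1=n\omega$.

\begin{assumption}[Legacy budget]\label{as:bits}
The survivors know their own functions, the mode $\xs$, and $\nabla f_i(\xs)$ for $i\in D$. They also receive $M$ bits, which may depend on all $n$ functions and on a public random seed. From these data and the seed they form a probability measure $\hat\pi$.
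\end{assumption}
The free information is the legacy of \cite{km} with a perfect anchor. The model covers every interactive protocol in which the survivors receive $M$ bits in total from $D$, because the sender can simulate the protocol.

Let $\cR_{\mathrm{loss}}(M)$ be the infimum over schemes of the worst-case value of $\E\,\mathrm{loss}(\hat\pi,\pi)$, where the expectation is over the seed. The Kullback--Leibler loss is $\KL(\hat\pi\|\pi)$. The loss is evaluated given the message, so the survivors must be able to keep producing fresh samples. Forwarding one posterior draw does not solve the problem.

\begin{assumption}[Network]\label{as:net}
Each node knows only its own function and the parameters $n,\mu,L,p$. The nodes present form a connected graph, so they can sum integer vectors along a spanning tree. The set $D$ and the departure times are not known in advance. A leaving node gets one last message through to a neighbor, its heir.
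\end{assumption}
Assumption~\ref{as:net} replaces Assumption~\ref{as:bits} in Algorithm~\ref{alg} and Theorem~\ref{thm:net}.

\section{The General Algorithm}

\subsection{Transport anchors}
Let $V$ be $1$-strongly convex. By the theorems of Brenier and Caffarelli \cite{caffarelli}, there is a convex function whose gradient $T$ is $1$-Lipschitz and pushes $\gamma$ forward to the measure proportional to $e^{-V}$. We call $T$ the \emph{Brenier map of $V$}. Define
\[
\cE(S)=-\E_\gamma\log\det\nabla S .
\]
Let $\cK$ be the convex set of $1$-Lipschitz gradients $S$ of convex functions with $\cE(S)<\infty$. By Lemma~\ref{lem:var} below, the Brenier map of $F$ minimizes
\[
\sum_{i=1}^n\E_\gamma f_i(S)+\cE(S)\qquad\text{over }S\in\cK .
\]
This is again a sum with one private term per node, and $\cE$ does not depend on the data. The gradient of the $i$th term is $\nabla f_i\circ S$.

\subsection{Hermite legacies}
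Put $w_i=f_i-\frac\mu2|\cdot|^2$, a convex function with $\omega$-Lipschitz gradient. Algorithm~\ref{alg} is a proximal gradient method on $\cK$ in which the nodes exchange only Hermite coefficients. We identify a polynomial map of degree at most $p$ with its \emph{table} of $dN_p$ coefficients in the orthonormal Hermite basis.

\begin{algorithm}[t]
\caption{Hermite legacies of degree $p$ (code for node $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE $Y_0\leftarrow0$
\FOR{$t=0,1,\dots$ until the first departure}
\STATE $g_{i,t}\leftarrow\Pi_p(\nabla w_i\circ Y_t)$, with each coefficient rounded to the nearest multiple of $\omega/(p\sqrt{N_p})$
\STATE obtain $g_t=\sum_jg_{j,t}$ from the network
\STATE $Y_{t+1}\leftarrow\argmin_{S\in\cK}\ \inner{g_t}{S}+\frac{\kappa-1}{2}\norm{S-Y_t}^2+\frac12\norm S^2+\cE(S)$
\ENDFOR
\STATE keep $Y=Y_t$ and $g_{i,t}$, where $t$ is the last iteration completed by all nodes
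\STATE \textbf{on leaving:} add $(g_{i,t},1)$ to all inherited (table, count) pairs and send the sum to the heir
\STATE \textbf{a survivor} whose inherited pairs sum to $(g,m)$ picks any convex $w'$ with $m\omega$-Lipschitz gradient and $\norm{\Pi_p(\nabla w'\circ Y)-g}\le m\omega\sqrt d/(2p)$, and adds $w'+\frac{m\mu}2|\cdot|^2$ to its own function
\end{algorithmic}
\end{algorithm}

The minimizer in line 5 exists and is unique. Indeed, the objective is strongly convex for $\norm\cdot_1$ by \eqref{eq:sc} below, and lower semicontinuous by Fatou's lemma. Rounding moves each table by at most $\omega\sqrt d/(2p)$, so the sum of the $m$ departed functions $w_j$ is always an admissible choice in line 9. Tables add exactly, so chains of departures cause no further loss.

The output $\hat\pi$ is the posterior defined by the survivors' modified functions. Their sum is again $n\mu$-strongly convex and $nL$-smooth, so the survivors face an ordinary sampling problem of the form \eqref{eq:problem}.

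\section{General Analysis and Main Theoretical Results}\label{sec:main}

\subsection{The tradeoff between bits and bias}

\begin{theorem}[Minimax error; proof in App.~\ref{app:main}]\label{thm:main}
Let Assumptions~\ref{as:fun} and \ref{as:bits} hold with $n\mu=1$, $\rho\le1$ and $0\le M\le2^d$. Let $p$ be the least positive integer with $N_p\ge M$. Then
\[
\cR_{\KL}(M)\asymp\frac{\rho^2d}{p^2},\qquad
\cR_{\Hel^2}(M)\asymp\min\Big\{1,\frac{\rho^2d}{p^2}\Big\},\qquad
\cR_{W_2^2}(M)\asymp\frac{\rho^2d}{p^3}.
\]
\end{theorem}

\begin{corollary}[Total variation; proof in App.~\ref{app:main}]\label{cor:tv}
Under Assumptions~\ref{as:fun} and \ref{as:bits} with $\rho\le1$, let $M^\star$ be the least budget with $\cR_{\TV}(M^\star)\le\frac14$. If $\rho\sqrt d\le\frac14$, then $M^\star=0$. If $\rho\sqrt d\ge C$, then
\[
\log M^\star\asymp\rho\sqrt d\,\log d .
\]
\end{corollary}

For one departure and fixed $\kappa$, a legacy of polynomial size thus achieves total variation $\frac14$ exactly when $d=O(n^2)$.

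\begin{remark}[Leaving later helps only logarithmically]
For $d\le M\le e^{\sqrt d}$ we have $p\asymp\log M/\log d$, so the Kullback--Leibler error is of order $\rho^2d\,(\log d/\log M)^2$. With a fixed bandwidth, $M$ grows linearly in the departure time. The geometric decay that \cite{km} proves for the mode is therefore impossible for the posterior in this range. A Hessian, or a Taylor expansion of any fixed order, stored in polynomially many bits improves the worst-case error only by a constant factor.
\end{remark}

Theorem~\ref{thm:main} follows from a covering bound and a packing bound, both valid for every $\rho>0$. Let $\cC_\rho$ be the class of convex functions $w$ with $\rho$-Lipschitz gradient and $\nabla w(0)=0$.

\begin{theorem}[Covering; proof in App.~\ref{app:upper}]\label{thm:upper}
Let $U$ be $1$-strongly convex with Lipschitz gradient and $\nabla U(0)=0$. For $w\in\cC_\rho$ let $\pi_w\propto e^{-U-w}$, and put $s^2=\min\{\rho,\rho^2\}\,d$.
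\begin{itemize}
\item[(i)] For the quadratic $w^\circ=\frac\rho4|\cdot|^2$ and every $w\in\cC_\rho$,
\[
J(\pi_w,\pi_{w^\circ})\le(1+\rho)\rho^2d,\qquad W_2^2(\pi_w,\pi_{w^\circ})\le\rho^2d .
\]
\item[(ii)] For every integer $p\ge1$ there is an encoding of $\cC_\rho$, depending on $U$, with at most $2dN_p\log_2\big(6(1+\rho)p^2\big)$ bits, such that any $w,w'$ with the same code satisfy
\[
J(\pi_w,\pi_{w'})\le\frac{5s^2}{p^2}+\frac{6\rho s^2}{p^3},\qquad
W_2^2(\pi_w,\pi_{w'})\le\frac{6s^2}{p^3}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Packing; proof in App.~\ref{app:lower}]\label{thm:lower}
Let $n\mu=1$, $1\le p\le d$ and $\bar\rho=\min\{\rho,1\}$. There are at least $e^{9N_p}$ instances satisfying Assumption~\ref{as:fun} in which every survivor holds $\frac\mu2|\cdot|^2$ and $\nabla f_i(0)=0$ for all $i$, and any two of whose posteriors satisfy
\[
B\ge\frac{c\bar\rho^2d}{p^2},\qquad W_2^2\ge\frac{c\bar\rho^2d}{p^3},\qquad J\le Cd .
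\]
\end{theorem}

\subsection{The decentralized guarantee}

\begin{theorem}[Algorithm~\ref{alg}; proof in App.~\ref{app:net}]\label{thm:net}
Let Assumptions~\ref{as:fun} and \ref{as:net} hold with $n\mu=1$. Let $p\ge1$ and $R^2=\E_\pi|x|^2$, and let $t\ge0$ be the iteration kept in line 7. For any departures after that iteration, and any chains of heirs,
\[
\sqrt{J(\hat\pi,\pi)}\;\le\;\rho\sqrt{1+\rho}\,\Big[\underbrace{(1-\kappa^{-1})^{t/2}R}_{\text{anchor error}}+\underbrace{2\kappa\sqrt d/p}_{\text{bandwidth floor}}\Big].
\]
\end{theorem}

Suppose that $\kappa$ is bounded, that $p=O(\sqrt d)$, and that $n$, $R$ and $\max_i|\nabla f_i(0)|/\omega$ are at most polynomial in $d$. Then $O(\log d)$ iterations reach the floor, and the whole network sends $d^{O(p)}$ bits. For large $d$ this is at most $N_{O(p)}$. By Theorem~\ref{thm:lower} and the counting argument of App.~\ref{app:main}, no protocol with that much communication improves the worst-case Kullback--Leibler error by more than a constant factor.

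\subsection{A consequence for density estimation}

\begin{corollary}[Sample complexity; proof in App.~\ref{app:main}]\label{cor:learn}
Let $d\ge C$, $2\le\kappa\le d$ and $0<\varepsilon\le\frac14$. Consider the densities proportional to $e^{-V}$ on $\R^d$, where $V$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. To estimate such a density within total variation $\varepsilon$ with probability $0.9$,
\[
d^{\,O(\sqrt{\kappa d}/\varepsilon)}\ \text{ i.i.d.\ samples suffice, and }\ d^{\,\Omega(\sqrt d)}\ \text{ are necessary.}
\]
For fixed $\kappa$ and $\varepsilon$, the sample complexity is $d^{\Theta(\sqrt d)}$.
\end{corollary}

\section{Conclusion}

A legacy made of an anchor and a gradient remains order-optimal for posteriors, once the anchor is a transport map. For $\rho\le1$, degree $p$ gives Kullback--Leibler error $\Theta(\rho^2d/p^2)$, and the cost of constant total variation accuracy is governed by the single number $\rho\sqrt d$.

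Three questions remain open. First, our encoders and decoders search over infinite-dimensional classes, and we have no efficient implementation. Second, the covering and packing bounds do not match in their dependence on $\rho$ when $\rho$ is large. Third, the guarantee for Algorithm~\ref{alg} loses a factor $\kappa^2$, and we have not shown that this algorithm attains the Wasserstein rate $p^{-3}$.

\appendix
\section{Missing Proofs for Section~\ref{sec:main}}

\subsection{Technical lemmas}

\begin{lemma}[Variational inequality]\label{lem:var}
(a) Let $\Phi$ be a differentiable functional on $L^2(\gamma;\R^d)$. Suppose that $S_0$ minimizes $\Phi+\cE$ over $\cK$, and let $\Gamma$ be the gradient of $\Phi$ at $S_0$. Then
\begin{equation}\label{eq:vi}
\cE(S)-\cE(S_0)+\inner{\Gamma}{S-S_0}\ge\tfrac12\norm{\nabla S-\nabla S_0}^2\qquad\text{for all }S\in\cK .
\end{equation}
(b) Let $V$ be $1$-strongly convex with Lipschitz gradient, and let $T$ be its Brenier map. Then $T\in\cK$, and $T$ minimizes $\E_\gamma V(S)+\cE(S)$ over $\cK$. Hence \eqref{eq:vi} holds with $S_0=T$ and $\Gamma=\nabla V\circ T$.
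\end{lemma}
\begin{proof}
(a) For $0\prec A\preceq I$, the second derivative of $-\log\det$ at $A$ in a symmetric direction $X$ is $\mathrm{tr}(A^{-1}XA^{-1}X)\ge|X|_{\mathrm{HS}}^2$. So $S_\tau=(1-\tau)S_0+\tau S$ satisfies
\begin{equation}\label{eq:sc}
\cE(S_\tau)\le(1-\tau)\cE(S_0)+\tau\cE(S)-\tfrac{\tau(1-\tau)}2\norm{\nabla S-\nabla S_0}^2 .
\end{equation}
Insert this in $\Phi(S_\tau)+\cE(S_\tau)\ge\Phi(S_0)+\cE(S_0)$, divide by $\tau$, and let $\tau\downarrow0$.

(b) Let $S$ be a $1$-Lipschitz gradient of a convex function with $\det\nabla S>0$ almost everywhere. The fibers of $S$ are convex, so $S$ is injective on the set where $\nabla S$ exists and is invertible. By the area formula, $S_\#\gamma$ has density $\gamma(z)/\det\nabla S(z)$ at $S(z)$. With $\pi\propto e^{-V}$ this gives
\begin{equation}\label{eq:kl}
\KL(S_\#\gamma\,\|\,\pi)=\E_\gamma V(S)+\cE(S)+c_V ,
\end{equation}
where $c_V$ does not depend on $S$ and $\E_\gamma V(S)$ is finite.

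The Lipschitz map $T$ sends $\{\det\nabla T=0\}$ to a null set, and $T_\#\gamma=\pi$ has a density. Hence $\det\nabla T>0$ almost everywhere. The left side of \eqref{eq:kl} is nonnegative and vanishes at $S=T$. So $\cE(T)<\infty$ and $T$ is a minimizer. \qed
\end{proof}

\begin{lemma}[Stability in the negative norm]\label{lem:stab}
Let $U$, $V=U+w$ and $V'=U+w'$ be $1$-strongly convex with Lipschitz gradients, and let $\nabla w$ and $\nabla w'$ be $\rho$-Lipschitz. Let $\pi,\pi'$ be the measures and $T,T'$ the Brenier maps of $V,V'$. Put $G=\nabla w\circ T$, $G'=\nabla w'\circ T'$ and $\eta=\norm{G-G'}_{-1}$. Then
\[
\norm{T-T'}_1\le\eta,\qquad W_2(\pi,\pi')\le\norm{T-T'},\qquad J(\pi,\pi')\le\eta^2+\rho\norm{T-T'}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Delta=T'-T$. Add \eqref{eq:vi} for $V$ at $S=T'$ to \eqref{eq:vi} for $V'$ at $S=T$. By the strong convexity of $U$,
\[
\norm{\nabla\Delta}^2\le\inner{\nabla V\circ T-\nabla V'\circ T'}{\Delta}\le-\norm\Delta^2+\inner{G-G'}{\Delta}.
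\]
Thus $\norm\Delta_1^2\le\inner{G-G'}\Delta\le\eta\norm\Delta_1$. This gives $\norm\Delta_1\le\eta$ and $\inner{G-G'}\Delta\le\eta^2$. The pair $(T,T')$ is a coupling of $\pi$ and $\pi'$, which gives the second claim. Finally,
\[
J=\E_\gamma\big[w(T')-w(T)\big]+\E_\gamma\big[w'(T)-w'(T')\big]\le\inner{G-G'}{\Delta}+\rho\norm\Delta^2,
\]
by the smoothness of $w$ and $w'$. \qed
\end{proof}

\begin{lemma}[Regularity along the Brenier map]\label{lem:reg}
Let $U$ be as in Theorem~\ref{thm:upper}, let $w\in\cC_\rho$, and let $T$ be the Brenier map of $V=U+w$. Then $\norm T\le\sqrt d$, and $G=\nabla w\circ T$ satisfies $\norm G\le\rho\sqrt d$ and $\norm{\nabla G}^2\le\min\{\rho,\rho^2\}\,d$.
\end{lemma}
\begin{proof}
Since $\nabla V(0)=0$, integration by parts gives $d=\E_\pi\inner{x}{\nabla V(x)}\ge\E_\pi|x|^2=\norm T^2$. Hence $\norm G\le\rho\sqrt d$. The map $G$ is $\rho$-Lipschitz, so $\norm{\nabla G}^2\le\rho^2d$.

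For the remaining bound take $S=T(\cdot+h)$ with $h\in\R^d$. Data processing gives $\KL(S_\#\gamma\|\pi)\le|h|^2/2$, so $S\in\cK$ by \eqref{eq:kl}. By \eqref{eq:kl} and \eqref{eq:vi},
\[
\frac{|h|^2}2\ge\E_\gamma\big[V(S)-V(T)-\inner{\nabla V(T)}{S-T}\big]\ge\frac{\norm{G(\cdot+h)-G}^2}{2\rho}.
\]
The last step drops the Bregman divergence of $U$ and uses that $w$ is convex and $\rho$-smooth. Let $h\to0$ along each coordinate axis and sum over the axes. This gives $\norm{\nabla G}^2\le\rho d$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $T_w$ for the Brenier map of $U+w$, and $G_w=\nabla w\circ T_w$.

(i) Apply Lemma~\ref{lem:stab} with $(U+w^\circ,\ w-w^\circ,\ 0)$ in place of $(U,w,w')$. The gradient of $w-w^\circ$ is $\rho$-Lipschitz and vanishes at $0$. So $\eta\le\rho\norm{T_w}\le\rho\sqrt d$. This proves (i), and also shows that $\norm{T_w-T_{w^\circ}}\le\rho\sqrt d$.

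(ii) The two tables $\Pi_p(T_w-T_{w^\circ})$ and $\Pi_pG_w$ lie in the ball of radius $\rho\sqrt d$ in $\R^{dN_p}$. Split this ball into cells of diameter at most $\delta=sp^{-3/2}$. By the volume bound, the number of cells can be taken to be at most
\[
(1+4\rho\sqrt d/\delta)^{dN_p}\le\big(5(1+\rho)p^{3/2}\big)^{dN_p}.
\]
The code of $w$ names the cells of its two tables, and so has the stated length.

Let $w,w'$ have the same code. By \eqref{eq:tail} and Lemma~\ref{lem:reg},
\[
\eta^2=\norm{G_w-G_{w'}}_{-1}^2\le\delta^2+\frac{(2s)^2}{p^2}\le\frac{5s^2}{p^2}.
\]
Lemma~\ref{lem:stab} gives $\norm{\nabla(T_w-T_{w'})}\le\eta$. Using \eqref{eq:tail} again,
\[
\norm{T_w-T_{w'}}^2\le\delta^2+\frac{\eta^2}p\le\frac{6s^2}{p^3}.
\]
The other two conclusions of Lemma~\ref{lem:stab} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first find many functions with bounded Hessians and well-separated gradients. They are samples of a Gaussian field, modified on the small set where the field bends too sharply. The modification uses the convex-envelope formula of \cite{alm}.

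\begin{lemma}[Extension]\label{lem:ext}
Let $Z$ be differentiable and let $E\subseteq\R^d$ be nonempty. Suppose that
\[
|Z(y)-Z(x)-\inner{\nabla Z(x)}{y-x}|\le\tfrac K2|y-x|^2\qquad\text{for all }x\in E,\ y\in\R^d .
\]
Then some $\varphi$ with $K$-Lipschitz gradient satisfies $\nabla\varphi=\nabla Z$ on $E$.
\end{lemma}
\begin{proof}
Let $h=Z+\frac K2|\cdot|^2$. For $x\in E$ let $a_x$ be the affine tangent of $h$ at $x$, and let $b_x=a_x+K|\cdot-x|^2$. Then $a_{x'}\le h\le b_x$ for all $x,x'\in E$.

The supremum $\sup_{x\in E}b_x^*$ of the convex conjugates is closed and $\frac1{2K}$-strongly convex. It is proper because it is at most $a_{x'}^*$. Its conjugate $\Phi$ is therefore convex with $2K$-Lipschitz gradient, and $a_x\le\Phi\le b_x$ for all $x\in E$. Hence $\nabla\Phi=\nabla h$ on $E$. Take $\varphi=\Phi-\frac K2|\cdot|^2$. \qed
\end{proof}

\begin{lemma}[Gradient packing]\label{lem:pack}
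There are absolute constants $c_1,C_1>0$ with the following property. For $d\ge16$ and $1\le p\le d$ there are at least $e^{9N_p}$ functions $\psi$ with $1$-Lipschitz gradient and $\nabla\psi(0)=0$ such that
\[
\norm{\nabla\psi}\le C_1\sqrt{d/p},\qquad\norm{\nabla\psi-\nabla\psi'}\ge c_1\sqrt{d/p}\quad\text{for }\psi\ne\psi' .
\]
\end{lemma}
\begin{proof}
Put $q=p+16\le2d$, $u=8q/d\le16$ and $\ell^{-2}=u(1+u)$. Then
\begin{equation}\label{eq:ell}
\ell\ge\tfrac1{17},\qquad\tfrac1{136}\le\ell^2q/d\le\tfrac18,\qquad N_q\ge(3/2)^{16}N_p\ge656N_p .
\end{equation}
In particular $\ell\asymp\sqrt{d/p}$. Let $X$ be the smooth centered Gaussian field on $\R^d$ with covariance $e^{-|x-y|^2/2}$, and let
\[
Z(x)=\frac{\ell^2}{\sqrt d}\,X(x/\ell).
\]
At each point, $\nabla Z(x)\sim N(0,\ell^2I/d)$.

\emph{Step 1: the field is regular at a typical point.} Define
\[
Q(x)=\max\Big\{\frac{|\nabla Z(x)|}\ell,\ \sup_{y\ne x}\frac{2|Z(y)-Z(x)-\inner{\nabla Z(x)}{y-x}|}{|y-x|^2}\Big\}.
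\]
We claim that $\E\,Q(x)^8\le C$. By stationarity we may take $x=0$. The supremum equals $\frac2{\sqrt d}\sup|X_{r,v}|$, where
\[
X_{r,v}=r^{-2}\big(X(rv)-X(0)-r\inner{\nabla X(0)}v\big),\qquad r>0,\ |v|=1 .
\]
The covariance of $X$ is $\E_{\xi\sim\gamma}\,e^{\mathrm i\inner\xi{x-y}}$. Hence, with $\chi(r,a)=r^{-2}(e^{\mathrm ira}-1-\mathrm ira)$,
\[
\E|X_{r,v}-X_{r',v'}|^2=\E_{\xi\sim\gamma}\big|\chi(r,\inner\xi v)-\chi(r',\inner\xi{v'})\big|^2 .
\]
Direct differentiation gives $|\chi|\le a^2/2$, $|\partial_a\chi|\le|a|$, and
\[
|\partial_r\chi|\le\frac{C|a|^3}{1+r^2a^2}\le\frac{C(|a|+|a|^3)}{1+r^2}.
\]
So $X_{r,v}$ has bounded variance, and its increments have standard deviation at most $C(|v-v'|+|\arctan r-\arctan r'|)$. Dudley's entropy bound gives $\E\sup|X_{r,v}|\le C\sqrt d$, and hence $\E\,Q(0)\le C$. Since $Q(0)$ is a seminorm of a Gaussian process, $(\E\,Q(0)^8)^{1/8}\le C\,\E\,Q(0)$. See \cite{lt} for both facts. The claim follows.

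\emph{Step 2: modification.} Let $K$ be a large absolute constant and let $E=\{x:Q(x)\le K\}$. Call the sample $Z$ \emph{good} if
\[
0\in E,\qquad\gamma(E^c)\le CK^{-8},\qquad\E_\gamma|\nabla Z|^4\le18\ell^4 .
\]
By Step 1 and Markov's inequality, each condition fails with probability at most $\frac16$, for a suitable $C$ and all large $K$. So $Z$ is good with probability at least $\frac12$.

For a good sample take $\varphi$ from Lemma~\ref{lem:ext}. The function $|\nabla\varphi|$ is $K$-Lipschitz and at most $K\ell$ on $E$, and $\gamma(E)\ge\frac12$. Gaussian concentration and $\ell\ge\frac1{17}$ give $\norm{\nabla\varphi}_{L^4(\gamma)}\le CK\ell$. By H\"older's inequality,
\begin{equation}\label{eq:repair}
\norm{\nabla\varphi-\nabla Z}\le\gamma(E^c)^{1/4}\cdot CK\ell\le C\ell/K\le\ell/68,
\end{equation}
where the last inequality fixes $K$. Put $\psi=(\varphi-\inner{\nabla\varphi(0)}\cdot)/K$. Its gradient is $1$-Lipschitz and vanishes at $0$. Since $0\in E$, we have $|\nabla\varphi(0)|\le K\ell$, and so $\norm{\nabla\psi}\le C\ell$.

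\emph{Step 3: a small-ball estimate.} The covariance operator of $X_\ell=X(\cdot/\ell)$ on $L^2(\gamma)$ has eigenvalues
\[
\lambda_\alpha=(1-b)^d\,b^{|\alpha|},\qquad\alpha\in\mathbb N_0^d,
\]
where $|\alpha|=\sum_i\alpha_i$ and $b/(1-b)^2=\ell^{-2}$ \cite[Sec.~4.3.1]{rw}. Thus $b=u/(1+u)$. These eigenvalues form a probability distribution on $\mathbb N_0^d$, under which $|\alpha|$ has mean $8q$ and variance $8q(1+8q/d)$. Chebyshev's inequality gives
\[
\Sigma:=\sum_{|\alpha|\ge q}\lambda_\alpha\ge1-\frac8{49q}-\frac{64}{49d}\ge\frac12 .
\]
The eigenvalues decrease with $|\alpha|$ and sum to $1$, so $\lambda_\alpha\le1/N_q$ whenever $|\alpha|\ge q$.

The projection $\Pi_{q-1}$ has rank $N_{q-1}$, which is also the number of indices with $|\alpha|<q$. By eigenvalue interlacing, $\norm{X_\ell-\Pi_{q-1}X_\ell}^2$ stochastically dominates $A=\sum_{|\alpha|\ge q}\lambda_\alpha\xi_\alpha^2$, where the $\xi_\alpha$ are independent standard normal variables. For $\tau>0$ we have $\E\,e^{-\tau A}\le\exp(-\tau\Sigma+\tau^2\Sigma/N_q)$. Taking $\tau=N_q/4$ gives
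\begin{equation}\label{eq:small}
\Pr\big(\norm{X_\ell-\Pi_{q-1}X_\ell}^2\le\tfrac14\big)\le\Pr(A\le\Sigma/2)\le e^{-N_q/32}.
\end{equation}

\emph{Step 4: separation.} Let $Z,Z'$ be independent samples. Then $Z-Z'$ has the law of $\sqrt2\,Z$. Since $q\ge2$, \eqref{eq:small} and \eqref{eq:ell} show that, with probability at least $1-e^{-N_q/32}$,
\[
\inf_{v\in\R^d}\norm{\nabla Z-\nabla Z'-v}^2=\sum_{j\ge2}j\norm{P_j(Z-Z')}^2\ge q\cdot\frac{2\ell^4}d\cdot\frac14\ge\Big(\frac\ell{17}\Big)^2 .
\]
If both samples are conditioned to be good, the failure probability is at most $4e^{-N_q/32}$. Draw $\lfloor\frac12e^{N_q/64}\rfloor\ge e^{9N_p}$ independent good samples. By the union bound, all pairs are separated with positive probability. In that case \eqref{eq:repair} gives $\norm{\nabla\psi-\nabla\psi'}\ge\ell/(34K)$ for every pair. \qed
\end{proof}

\textbf{The instances.}
Let $\theta=\bar\rho\min\{\frac13,\frac{c_1}{8C_1}\}$. For each $\psi$ from Lemma~\ref{lem:pack} put
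\[
V_\psi=\tfrac12|\cdot|^2+\theta\psi,\qquad F(x)=V_\psi\big(x/\sqrt{1-\theta}\big).
\]
The curvature of $F$ lies between $1$ and $\frac{1+\theta}{1-\theta}\le1+\rho$, and $\nabla F(0)=0$. Give each survivor the function $\frac\mu2|\cdot|^2$, and each node in $D$ the function $\frac\mu2|\cdot|^2+\frac1k(F-\frac12|\cdot|^2)$. These functions satisfy Assumption~\ref{as:fun} and sum to $F$. The dilation leaves $B$ and $J$ unchanged and multiplies $W_2^2$ by $1-\theta\ge\frac23$. It therefore suffices to separate the measures proportional to $e^{-V_\psi}$.

Fix $\psi_0\ne\psi_1$, and put $r=\theta(\psi_1-\psi_0)$ and $\sigma=\sqrt{d/p}$. For $\tau\in[0,1]$ define
\[
V_\tau=V_{\psi_0}+\tau r,\qquad\pi_\tau\propto e^{-V_\tau},\qquad\Lambda(\tau)=\log\!\int\! e^{-V_\tau},\qquad I_\tau=\E_{\pi_\tau}|\nabla r|^2 .
\]

\textbf{The gradients stay separated under $\pi_\tau$.}
The potential $V_\tau$ is $(1-\theta)$-strongly convex. The Talagrand and logarithmic Sobolev inequalities \cite{bgl} give
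\[
W_2(\gamma,\pi_\tau)\le\frac{\norm{\theta\nabla\psi_0+\tau\nabla r}}{1-\theta}\le2C_1\theta\sigma .
\]
Since $\nabla r$ is $2\theta$-Lipschitz, $\big|\sqrt{I_\tau}-\norm{\nabla r}\big|\le4C_1\theta^2\sigma\le c_1\theta\sigma/2$. As $c_1\le 2C_1$, it follows that
\begin{equation}\label{eq:I}
c_1\theta\sigma/2\le\sqrt{I_\tau}\le3C_1\theta\sigma .
\end{equation}

\textbf{From gradients to measures.}
Let $\mathcal Lr=\mathrm{tr}\,\nabla^2r-\inner{\nabla V_\tau}{\nabla r}$. Integration by parts and the integrated Bochner formula \cite{bgl} give
\begin{align*}
I_\tau^2&=\big(\E_{\pi_\tau}[(r-\E_{\pi_\tau}r)\,\mathcal Lr]\big)^2\le\Var_{\pi_\tau}(r)\;\E_{\pi_\tau}(\mathcal Lr)^2,\\
\E_{\pi_\tau}(\mathcal Lr)^2&=\E_{\pi_\tau}\big[|\nabla^2r|_{\mathrm{HS}}^2+\inner{\nabla r}{\nabla^2V_\tau\nabla r}\big]\le4\theta^2d+2I_\tau .
\end{align*}
These formulas hold for smooth functions, and the combined inequality passes to ours by mollification. With \eqref{eq:I} we obtain
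\[
\Lambda''(\tau)=\Var_{\pi_\tau}(r)\ge\frac{I_\tau^2}{4\theta^2d+2I_\tau}\ge\frac{c\theta^2d}{p^2}.
\]
The Poincar\'e inequality gives $\Lambda''(\tau)\le I_\tau/(1-\theta)\le Cd$. Now
\[
B=\tfrac12\Lambda(0)+\tfrac12\Lambda(1)-\Lambda(\tfrac12)\ge\tfrac18\min_\tau\Lambda''(\tau),\qquad J=\Lambda'(1)-\Lambda'(0).
\]
This proves the bounds on $B$ and $J$, and also shows that $J\ge c\theta^2d/p^2$.

Finally, $J=\E_{\pi_0}r-\E_{\pi_1}r$. Expanding $r$ along an optimal coupling gives $J\le\sqrt{I_1}\,W_2+\theta W_2^2$. Hence
\[
W_2(\pi_0,\pi_1)\ge\min\Big\{\frac J{2\sqrt{I_1}},\sqrt{\frac J{2\theta}}\Big\}\ge\frac{c\theta\sqrt d}{p^{3/2}},
\]
which is the remaining bound. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}\label{app:main}

\textbf{Theorem~\ref{thm:main}, upper bounds.}
Note that $p\le d$, because $N_d\ge2^d$. Translate so that $\xs=0$, and put
\[
U=\sum_{j\notin D}f_j+\sum_{i\in D}\big(\inner{\nabla f_i(0)}\cdot+\tfrac\mu2|\cdot|^2\big),\qquad w=F-U .
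\]
The survivors know $U$, which satisfies the hypothesis of Theorem~\ref{thm:upper}, and $w\in\cC_\rho$.

If $p\le40$, the survivors output $\pi_{w^\circ}$. This is the posterior given by the midpoint legacy of \cite{km}, and Theorem~\ref{thm:upper}(i) proves the claim.

If $p>40$, let $p'=\lfloor p/2\rfloor$. Since $N_j/N_{j-1}=1+d/j$,
\[
M>N_{p-1}\ge N_{p'}(1+d/p)^{p/2-1}\ge N_{p'}\,\frac dp\,2^{p/2-2}\ge2dN_{p'}\log_2(12p^2).
\]
So the sender can transmit the degree-$p'$ code of $w$ from Theorem~\ref{thm:upper}(ii). The survivors output $\pi_{w'}$ for any $w'\in\cC_\rho$ with that code. The three upper bounds follow from $\KL\le J$ and $\Hel^2\le\min\{1,J\}$.

\textbf{Theorem~\ref{thm:main}, lower bounds.}
The following argument applies whenever $1\le p\le d$ and $M\le N_p$. Draw an instance uniformly from the family in Theorem~\ref{thm:lower}. Let $B_0$ and $W_0$ be the least pairwise values of $B$ and $W_2$ in this family. For any measure $\nu$ and two of the posteriors $\pi,\pi'$,
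\[
\KL(\nu\|\pi)+\KL(\nu\|\pi')=2\,\KL\big(\nu\,\big\|\,e^{B}\sqrt{\pi\pi'}\big)+2B\ge2B_0 .
\]
So a given $\nu$ satisfies $\KL(\nu\|\pi)<B_0$ for at most one instance. By the triangle inequality, the same is true of each of the conditions
\[
W_2<\tfrac12W_0,\qquad\Hel^2<\tfrac14(1-e^{-B_0}),\qquad\TV<\tfrac12(1-e^{-B_0}).
\]
The survivors' functions and free information are the same in all instances. For a fixed seed they therefore have at most $2^M$ possible outputs. Each loss thus reaches its threshold with probability at least $1-2^Me^{-9N_p}\ge0.99$. Averaging over the seed completes the proof. \qed

\textbf{Corollary~\ref{cor:tv}.}
If $\rho\sqrt d\le\frac14$, then Theorem~\ref{thm:upper}(i) gives $\TV\le\sqrt J/2\le\frac14$ with no bits. Now let $\rho\sqrt d\ge C$. Theorem~\ref{thm:upper}(ii) with $p=\lceil7\rho\sqrt d\,\rceil$ gives $J\le\frac{11}{49}$, and so $\TV\le\frac14$, with $d^{O(p)}$ bits.

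Conversely, take $p=\lfloor c\rho\sqrt d\rfloor\ge1$, with $c\le1$ so small that $B_0\ge1$. Every budget $M\le N_p$ then has $\cR_{\TV}(M)\ge0.99\cdot\frac12(1-e^{-1})>\frac14$. Since $p\le\sqrt d$, we have $N_p\ge d^{p/2}$. \qed

\textbf{Corollary~\ref{cor:learn}.}
Apply Theorem~\ref{thm:upper}(ii) with $U=\frac12|\cdot|^2$, $\rho=\kappa-1$ and $p=\lceil C\sqrt{\kappa d}/\varepsilon\rceil$. Since $\kappa\le d$, we have $\rho\le p$, and so $J\le11\kappa d/p^2$. The densities with mode $0$ therefore have an $\varepsilon/20$-cover in total variation whose size has logarithm $d^{O(p)}$.

By Lemma~\ref{lem:reg} and Markov's inequality, the mode lies within $10\sqrt d$ of the first sample with probability at least $0.99$. A density in the class and its translate by $h$ have $\KL\le\kappa|h|^2/2$. So a net of possible modes, of logarithmic size $O(d\log(\kappa d/\varepsilon))$, extends the cover to an $\varepsilon/10$-cover of all densities with mode in that ball.

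Given $m$ further samples and a finite cover $\mathcal N$, the minimum-distance estimate \cite[Ch.~7]{dl} has error at most three times the covering radius plus $C\sqrt{\log|\mathcal N|/m}$, with probability $0.99$. Hence $m=d^{O(p)}$ samples suffice.

For the lower bound, use Theorem~\ref{thm:lower} with $\rho=1$ and $p=\lfloor c\sqrt d\rfloor$, so that $B_0\ge1$. The potentials $F$ are $1$-strongly convex with $2$-Lipschitz gradients. Their densities are pairwise more than $\frac12$ apart in total variation, so an estimate within $\frac14$ identifies the instance. Their pairwise divergences are at most $Cd$. Fano's inequality then requires $m\ge cN_p/d=d^{\Omega(\sqrt d)}$. \qed

\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

\textbf{The anchor.}
Let $T$ be the Brenier map of $F$. Put $a=\kappa-1$, $\bar w=\sum_{i=1}^nw_i$, $\Delta_t=Y_t-T$ and $e_t=g_t-\nabla\bar w\circ Y_t$. Every $Y_t$ is $1$-Lipschitz, so $\nabla\bar w\circ Y_t$ is $a$-Lipschitz. By \eqref{eq:tail} and the rounding bound,
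\[
\norm{e_t}_{-1}\le\frac{a\sqrt d}p+\frac{a\sqrt d}{2p}=\frac{3a\sqrt d}{2p}.
\]
Inequality \eqref{eq:vi} holds at $S_0=Y_{t+1}$ with $\Gamma=g_t+a(Y_{t+1}-Y_t)+Y_{t+1}$. It also holds at $S_0=T$ with $\Gamma=\nabla\bar w\circ T+T$. Evaluate each at the other point and add:
\[
a\norm{\Delta_{t+1}}^2+\norm{\Delta_{t+1}}_1^2\le\inner{a\Delta_t-(\nabla\bar w\circ Y_t-\nabla\bar w\circ T)}{\Delta_{t+1}}-\inner{e_t}{\Delta_{t+1}} .
\]
The map $x\mapsto ax-\nabla\bar w(x)$ is $a$-Lipschitz. So the right side is at most
\[
\tfrac a2\norm{\Delta_t}^2+\tfrac a2\norm{\Delta_{t+1}}^2+\tfrac12\norm{e_t}_{-1}^2+\tfrac12\norm{\Delta_{t+1}}_1^2 .
\]
It follows that $\kappa\norm{\Delta_{t+1}}^2\le(\kappa-1)\norm{\Delta_t}^2+\norm{e_t}_{-1}^2$. Since $\norm{\Delta_0}=R$,
\begin{equation}\label{eq:anchor}
\norm{Y_t-T}\le(1-\kappa^{-1})^{t/2}R+\frac{3(\kappa-1)\sqrt d}{2p}.
\end{equation}

\textbf{The legacy.}
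Let $w=\sum_{i\in D}w_i$, let $w'$ be the sum of the functions chosen in line 9, and let $r=w-w'$. The table of each departed node is counted by exactly one survivor. Hence $w$ and $w'$ are both convex with $\rho$-Lipschitz gradients, and so $\nabla r$ is $\rho$-Lipschitz.

The rounding bound and the condition in line 9 give $\norm{\Pi_p(\nabla r\circ Y)}\le\rho\sqrt d/p$. By \eqref{eq:tail} and \eqref{eq:anchor},
\[
\eta:=\norm{\nabla r\circ T}_{-1}\le\frac{2\rho\sqrt d}p+\rho\norm{Y-T}\le\rho\Big[(1-\kappa^{-1})^{t/2}R+\frac{2\kappa\sqrt d}p\Big].
\]
The survivors' potential $F-r$ is $1$-strongly convex. Lemma~\ref{lem:stab}, with $(F-r,\ r,\ 0)$ in place of $(U,w,w')$, gives $J(\hat\pi,\pi)\le(1+\rho)\eta^2$. \qed

\end{document}
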